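\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\transp}{\mathsf{T}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Minimax Regret for Agnostic Policy Learning\\ with Hindsight Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning the best policy of a finite class $\Pi$ in a POMDP whose latent states are revealed after each episode, with no model of the observations and no bound on their number. We determine the minimax regret as a function of $\ln|\Pi|$, up to a universal constant and after a polynomial burn-in.
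\end{abstract}

\section{Problem Formulation}

The object of this note is the regret against a finite policy class $\Pi$,
\begin{equation}\label{eq:regret}
\Reg_K:=\sum_{k=1}^K\Big(\max_{\pi\in\Pi}V^\pi-V^{\pi_k}\Big),
\end{equation}
in the hindsight observable POMDPs of \citet{lee2023}. There are $X$ latent states, $A$ actions and a countable set of $Y\le\infty$ observations. An episode starts from a state $x_1$ with a known distribution. At step $h=1,\dots,H$, the policy sees $y_h\sim O(\cdot|x_h)$ and picks $a_h$ from the observations and actions so far. The state then moves to $x_{h+1}\sim T(\cdot|x_h,a_h)$. The value is $V^\pi=\E^\pi\sum_h r(x_h,a_h)$, for a known reward $r\in[0,1]$. The model $(T,O)$ is unknown. After running $\pi_k$ in episode $k$, the learner is shown $x_1,\dots,x_{H+1}$. A typical example is a camera-based controller trained in a room with motion capture.

The problem is \emph{agnostic}: nothing is assumed about $O$, and $\Pi$ need not contain an optimal policy. A learner is \emph{proper} if $\pi_k\in\Pi$ for all $k$. The minimax regret is
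\[
\mathcal R_K(N):=\sup_{\Pi:\ \ln|\Pi|\le N}\ \inf_{\text{proper learners}}\ \sup_{T,O}\ \E[\Reg_K],
\]
where the first supremum also ranges over rewards and initial distributions. Throughout, $A,Y\ge2$, $\ln A\le X$ and $N\ge2\ln(XA)$. The letters $c,C$ denote positive universal constants.

Without hindsight, importance sampling solves agnostic policy learning at a cost of order $A^H\ln|\Pi|$ \citep{kearns1999}. An exponential cost is unavoidable even in low-rank MDPs \citep{sekhari2021}, and the polynomial bound of \citet{krishnamurthy2025} for block MDPs relies on resets.

With hindsight, the available guarantees pay for the whole model. General policy classes have been considered for latent MDPs \citep{kwon2021}. There, one of $M$ MDPs on $S$ states is drawn in each episode, and only its index is hidden.

\begin{proposition}[{\citealp[Thm.~2]{zhou2023}}]\label{prop:zhou}
Consider latent MDPs with total reward at most $1$ and at most $\Gamma$ successors per transition. For any $\Pi$, a proper learner achieves $\Reg_K=\wt O(\sqrt{M\Gamma SAK}+MS^2A)$ with high probability.
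\end{proposition}

This bound does not improve when $\Pi$ is small. The accompanying lower bound $\Omega(\sqrt{MSAK})$ is stated for the class of all policies. For POMDPs, \citet{lee2023} compete with all policies. Their upper bounds either grow with $Y$ or require a function class that contains $O$. They also show that the growth with $Y$ is necessary.

\begin{proposition}[{\citealp[Thm.~5.1]{lee2023}}]\label{prop:lee}
For large enough $X,Y$ and $\epsilon\le1/64$, finding an $\epsilon$-optimal policy takes $\Omega(XY/\epsilon^2)$ episodes, with $A=2$ and $H\asymp\log X$.
\end{proposition}

In their instances a good policy takes order $XY$ bits to describe. Prop.~\ref{prop:lee} is therefore compatible with a cost that is merely additive in $\ln|\Pi|$.

\textit{A bound in terms of the policy class.}
Two questions remain, to our knowledge, open. Can $\ln|\Pi|$ replace the size of the model? If it can, is it paid once, or once per latent state? Our starting point is the observation of \citet{qian2020} that the error $(\wh p_n-p)^\transp v$ becomes an $\ell_1$-norm when $v$ is optimized over a cube, and that this norm concentrates around a mean that grows with the dimension.

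\begin{proposition}[{\citealp[Thm.~6]{qian2020}}]\label{prop:qian}
Let $\wh p_n$ be the empirical distribution of $n$ samples from the uniform distribution $p$ on $S$ points. Then $\sqrt n\|\wh p_n-p\|_1$ converges in law to a variable that is at least $\sqrt{2(S-1)/\pi}-\sqrt{2\ln(2/\delta)}$ with probability at least $1-\delta$.
\end{proposition}

A policy needs only $S$ bits to store the maximizer $v$, and a few more to name the state at which to use it. A small class can thus expose the learner to the full $\ell_1$-deviation at every state. We turn this into a lower bound and match it with an algorithm. For $X\ge16$, $H\ge4\log_2X$ and $K$ above a polynomial threshold, the result is
\begin{equation}\label{eq:main}
\mathcal R_K(N)\asymp H\sqrt{DK},\qquad D:=X\min\{Y,N\}+XA\min\{X,N\}.
\end{equation}

\section{Theoretical Analysis (the lower bound)}\label{sec:lower}

This section reduces the lower bound to choosing the best of many sensors. A \emph{sensor} of dimension $G$ and scale $\varepsilon\in(0,1]$ has a parameter $\theta\in[-1,1]^G$. It produces samples $(g,z)\in[G]\times\{\pm1\}$ with law
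\[
p_\theta(g,z)=\frac{1+\varepsilon\theta_gz}{2G}.
\]
A rule that guesses $z$ from $g$, with mean guess $v_g\in[-1,1]$, is right with probability $\frac12(1+\varepsilon\theta^\transp v/G)$. For $\cC\subseteq\{\pm1\}^G$, define the scores
\[
f_\cC(\theta):=\frac\varepsilon G\max_{v\in\cC}\theta^\transp v,
\qquad
f(\theta):=\frac\varepsilon G\max_{v\in[-1,1]^G}\theta^\transp v=\|p_\theta-p_0\|_1 .
\]
Let $\mu_0,\mu_1$ be priors on $\theta$. We call the family $(G,\varepsilon,\cC,\mu_0,\mu_1)$ \emph{$(n,\gamma)$-hard} if:
\begin{enumerate}[nosep]
\item the laws of $n$ samples from one sensor with $\theta\sim\mu_0$ and with $\theta\sim\mu_1$ are within $1/6$ in total variation;
\item $f_\cC(\theta')\ge f_\cC(\theta)+\gamma$ for all $\theta$ in the support of $\mu_0$ and $\theta'$ in the support of $\mu_1$.
\end{enumerate}
It is \emph{strongly} hard if moreover $f_\cC=f$ on both supports.

In the \emph{selection problem} there are $J\ge2$ sensors with unknown parameters $\theta^1,\dots,\theta^J$. In each episode the learner picks a pair $(j,v)\in[J]\times[-1,1]^G$, earns $B$ for a right guess, and sees the sample of sensor $j$. The policy class is $\Pi_\cC=[J]\times\cC$. The usual bandit argument \citep{auer2002} applies.

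\begin{lemma}\label{lem:selection}
Let $n=\lfloor3K/(2J)\rfloor$ and fix an $(n,\gamma)$-hard family. Every proper learner has $\E[\Reg_K]\ge BK\gamma/48$ for some $\theta^1,\dots,\theta^J$. If the family is strongly hard, this holds for every learner, with parameters for which $\Pi_\cC$ contains a best pair overall.
\end{lemma}

Prop.~\ref{prop:qian} suggests the gap $\gamma\asymp\sqrt{G/n}$, which is the plug-in score of a useless sensor ($\theta=0$). This is not yet a proof. The plug-in score is concentrated, so a learner could subtract its mean, and indeed far smaller departures from uniformity can be detected \citep{paninski2008}. We need priors for which no correction works.

\begin{lemma}\label{lem:priors}
For all integers $b\ge1$ and $n\ge b^2$ there exist three families with $|\cC|\le2^b$:
\begin{enumerate}[nosep,label=(\roman*)]
\item a strongly $(n,c\sqrt{b/n})$-hard family with $G=b^2$;
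\item an $(n,c\sqrt{b/n})$-hard family with $G\in\{1,b\}$;
\item a strongly $(n,c\sqrt{b/(n\ln(2b))})$-hard family with $G\in\{1,b\}$.
\end{enumerate}
\end{lemma}

Family (i) is a sparsified version of the prior of \citet{paninski2008}. Family (ii) uses the soft covering argument of \citet{wyner1975}. Family (iii) uses the moment matching method for $\ell_1$-norms \citep{lepski1999,cai2011,jiao2018}.

It remains to place sensors in a POMDP. Order $X$ of them fit in the emissions and order $XA$ in the transitions. As in Prop.~\ref{prop:lee}, the policy has to guess a hidden sign. Here, however, it chooses its sensor, so it stores a single vector $v$. We call a policy \emph{memoryless} if $a_h$ is a function of $h$ and $y_h$.

\begin{theorem}\label{thm:lower}
Let $X\ge16$, $H\ge4\log_2X$ and $K\ge XAN^2$.
\begin{enumerate}[nosep,label=(\alph*)]
\item $\mathcal R_K(N)\ge cH\sqrt{DK}$.
\item There is a class with $\ln|\Pi|\le N$ such that every learner, proper or not, has
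\[
\E[\Reg_K]\ge cH\sqrt{DK/\ln N}
\]
on some model for which $\Pi$ contains a policy that is optimal among all policies. If $Y\ge X$, the class consists of memoryless policies.
\item If $Y\ge N^2$, statement (b) also holds with the bound $cH\sqrt{XNK}$.
\end{enumerate}
\end{theorem}

Hence $\ln|\Pi|$ is paid once per latent state. Since the class in (b) contains an optimal policy, that bound passes to every larger class. The construction also shows that the factor $\Gamma$ in Prop.~\ref{prop:zhou} is not a price of memory.

\begin{corollary}\label{cor:lmdp}
Consider latent MDPs with $M=2$, $S\ge16$, $2\le\Gamma\le S$ and $H\ge\log_2S$, and let $K\ge SA\Gamma^2$. Against the deterministic history-independent policies, every learner has worst-case expected regret at least $c\sqrt{\Gamma SAK/\ln\Gamma}$.
\end{corollary}

We also note a conflict with \citet[Thm.~4.2]{lee2023}, which states a regret of $\wt O(\sqrt{(XYH^5+XAH^4)K})$ against all policies. Take $A=Y=2$, $N=X$ and $H=\lceil4\log_2X\rceil$. Thm.~\ref{thm:lower}(b) gives $cHX\sqrt{K/\ln X}$ for every $K\ge2X^3$. The stated bound therefore cannot hold with lower-order terms that are polynomial in the problem size.

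\section{Theoretical Analysis (the upper bound)}\label{sec:upper}

We now build a proper learner that attains Eq.~\ref{eq:main}. The plan is to estimate the distributions with few outcomes, and to replay stored samples from the others.

Call each distribution $O(\cdot|x)$ or $T(\cdot|x,a)$ a \emph{row}. There are $R=X(A+1)\le e^N$ rows. Row $e$ has law $p_e$ on $w_e\in\{Y,X\}$ outcomes. An episode makes $L=2H$ draws from rows, and hindsight tells the learner the row and the outcome of each. Let $u^\pi_e$ be the expected number of draws from $e$ under $\pi$, and set
\[
\kappa_e:=\min\{N,\,w_e+\ln R\},\qquad d:=\sum_e\kappa_e,\qquad\iota:=2N+\ln(8LK).
\]
A row is \emph{large} if $\kappa_e=N$ and \emph{small} otherwise. Since $\ln R\le2X$ and $R\le\frac32XA$, we have $d\le D+2R\min\{X,N\}\le4D$.

The first step is a rough estimate of where each policy goes. We obtain it by assembling artificial episodes from pieces of real ones. This idea appears in \citet{fonteneau2013}, and \citet{wang2020} use it to evaluate a finite policy class in a tabular MDP. Their algorithm is the closest antecedent of ours.

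\begin{lemma}\label{lem:counts}
Let $\Pi'\subseteq\Pi$, let $n$ be a positive multiple of $4LR$, and let $\lambda=1728L^3R^2\iota^2/n$. From $n$ episodes played with policies in $\Pi'$, one can compute numbers $\wt u^\pi_e\ge0$ such that, with probability at least $1-1/(2K)$,
\begin{equation}\label{eq:counts}
\tfrac12(\wt u^\pi_e+\lambda)\le u^\pi_e+\lambda\le2(\wt u^\pi_e+\lambda)\qquad\text{for all }\pi\in\Pi'\text{ and all }e.
\end{equation}
\end{lemma}

This procedure is wasteful, but the waste enters only through $\lambda$, which is of order $1/n$. Its output suffices to compute a weighted optimal design in the sense of \citet{kiefer1960}, from which we collect fresh data.

To keep the errors of the small rows from growing with the horizon, we use the subadditivity of the squared Hellinger distance $h^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. This fact is known \citep{jayram2009,foster2024}, and we include a short proof of the version we need.

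\begin{lemma}\label{lem:hellinger}
Let $P,Q$ be laws of a sequence of bounded length over a countable alphabet. Let $h_t$ be the Hellinger distance between their conditional laws of the $t$-th symbol given the preceding ones. Then $h^2(P,Q)\le27\,\E_P\sum_th_t^2$.
\end{lemma}

The large rows are never estimated. Each policy is simulated on the same stored samples, and a union bound over $\Pi$ takes the place of the $\ell_1$-deviation.

\begin{lemma}\label{lem:evaluation}
In the setting of Lem.~\ref{lem:counts}, let $0\le x\le\ln K$. From $2n$ episodes played with policies in $\Pi'$, one can compute estimates $\wh V^\pi$ such that, with probability at least $1-1/K-2e^{-x}$,
\[
\max_{\pi\in\Pi'}|\wh V^\pi-V^\pi|\le H\alpha(n,x),\qquad\alpha(n,x):=65\sqrt{\frac{(1+x)d}{n}}+8\lambda d .
\]
\end{lemma}

We finally eliminate policies in phases of doubling length, as in design-based methods for MDPs \citep{wagenmaker2022}. Letting the confidence level depend on the phase, in the spirit of \citet{audibert2009}, keeps logarithms out of the leading term.

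\begin{theorem}\label{thm:upper}
For every class with $\ln|\Pi|\le N$ there is a proper learner such that, on every model,
\[
\E[\Reg_K]\le CH\sqrt{DK}+CH^4X^3A^3\big(N+\ln(HK)\big)^4 .
\]
Consequently, if $X\ge16$, $H\ge4\log_2X$ and $K\ge(HXA)^6(N+\ln(HK))^8$, then
\[
cH\sqrt{DK}\le\mathcal R_K(N)\le CH\sqrt{DK}.
\]
\end{theorem}

Hindsight thus makes agnostic policy learning statistically tractable for any number of observations. For rich observations and large classes ($Y\ge N^2$ and $N\ge XA$), the rate is $H\sqrt{XNK}$, with no factor $A$. By Thm.~\ref{thm:lower}(c), it is then optimal up to a constant even for improper learners and even if $\Pi$ contains an optimal policy. In the other regimes, improper learners can gain at most a factor $\sqrt{\ln N}$, and we do not know whether they do. Our learner enumerates $\Pi$, and we have not optimized the burn-in.

\clearpage
\appendix

\section{Proofs for the lower bound}
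This appendix proves the statements of Sec.~\ref{sec:lower}. Both appendices use the following Chernoff bounds. If $U$ is a sum of independent variables in $[0,a]$, then for $t>0$
\begin{equation}\label{eq:chernoff}
\Prob(U\ge2\E U+at)\le e^{-t},\qquad\Prob(U\le\tfrac12\E U-at)\le e^{-t}.
\end{equation}
They follow from $\E e^{U/a}\le e^{2\E U/a}$ and $\E e^{-U/a}\le e^{-\E U/(2a)}$.

\subsection{Proof of Lem.~\ref{lem:selection}}
Under $\Prob_0$, draw all parameters independently from $\mu_0$. Under $\Prob_j$, draw $\theta^j$ from $\mu_1$ instead. Let $K_j$ be the number of episodes that use sensor $j$. Since $\sum_jK_j=K$, we have $\sum_j\Prob_0(K_j>n)\le K/(n+1)\le2J/3$. Fix $j$ with $\Prob_0(K_j\le n)\ge1/3$.

Generate the samples of each sensor in advance. The event $\{K_j\le n\}$ is determined by the first $n$ samples of sensor $j$ and by variables that are independent of them and have the same law under $\Prob_0$ and $\Prob_j$. Hence $\Prob_j(K_j\le n)\ge1/3-1/6=1/6$.

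Under $\Prob_j$, every pair in $\Pi_\cC$ has nonnegative regret, and a pair that uses a sensor other than $j$ has regret at least $B\gamma/2$. If the family is strongly hard, both statements hold for all $v\in[-1,1]^G$, because $f_\cC=f$. As $n\le3K/4$,
\[
\E_j[\Reg_K]\ge\frac{B\gamma}2\,\E_j[K-K_j]\ge\frac{B\gamma}2\cdot\frac K4\cdot\frac16 .
\]
Some parameters in the support of the prior attain at least this average. \qed

\subsection{Proof of Lem.~\ref{lem:priors}}
With respect to the uniform law, $n$ samples have density $\ell_\theta=\prod_{i\le n}(1+\varepsilon\theta_{g_i}z_i)$. In $L^2$ of the uniform law,
\[
\langle\ell_\theta,\ell_{\theta'}\rangle=(1+\varepsilon^2\theta^\transp\theta'/G)^n\le\exp(n\varepsilon^2\theta^\transp\theta'/G).
\]
The total variation between two laws is at most half the $L^2$ distance between their densities. Conditioning a prior on an event of probability $1-\delta$ moves the law of the samples by at most $\delta$ in total variation.

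\textit{Family (i).} Let $G=b^2$ and $\varepsilon^2=b/(8n)$. Draw $v_1,\dots,v_{2^b}$ independently and uniformly from $\{\pm1\}^G$. For $i\ne i'$ we have $\E\exp(n\varepsilon^2v_i^\transp v_{i'}/G)\le\exp((b/8)^2/(2G))=e^{1/128}$. Therefore
\[
\E\Big\|2^{-b}\sum_i\ell_{v_i}-1\Big\|_2^2\le2^{-b}(e^{b/8}-1)+(e^{1/128}-1)\le\tfrac b8(0.57)^b+0.01\le\tfrac19 .
\]
Fix a list that achieves this bound. Let $\cC$ be the set of its elements, $\mu_1$ its empirical distribution, and $\mu_0$ the point mass at $0$. Both scores equal $\varepsilon$ on the support of $\mu_1$ and vanish at $0$. The family is strongly $(n,\varepsilon)$-hard.

Family (i) with $b=1$ proves (ii) and (iii) for $b$ below any fixed constant, after decreasing $c$. We may therefore assume from now on that $b$ is large, and we set $G=b$.

\textit{Family (ii).} Let $\varepsilon^2=b/(32n)$ and $m=\lceil e^{b/16}\rceil$. Let $\bar\ell$ be the average of $\ell_\theta$ over $\{\pm1\}^G$. For independent uniform $v_1,\dots,v_m\in\{\pm1\}^G$, the functions $\ell_{v_i}$ are i.i.d.\ with mean $\bar\ell$. Thus
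\[
\E\Big\|\frac1m\sum_i\ell_{v_i}-\bar\ell\Big\|_2^2\le\frac{e^{n\varepsilon^2}}m\le e^{-b/32}.
\]
Fix a list that achieves this bound, and define $\cC$ and $\mu_1$ as before. Let $\mu_0$ be uniform on the $\theta\in\{\pm1\}^G$ with $\max_{v\in\cC}\theta^\transp v\le G/2$. By Hoeffding's inequality, this excludes a fraction at most $me^{-b/8}\le2e^{-b/16}$ of the cube. The total variation is at most $\frac12e^{-b/64}+2e^{-b/16}\le1/6$ for $b\ge128$. The score $f_\cC$ is $\varepsilon$ under $\mu_1$ and at most $\varepsilon/2$ under $\mu_0$, so we can take $\gamma=\varepsilon/2$.

\textit{Family (iii).} We use the following fact \citep[Lem.~1, combined with Bernstein's theorem on the approximation of $|t|$]{cai2011}. There is a universal $\beta>0$ such that, for every even $k\ge2$, some distributions $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $k$ and satisfy $m_1-m_0\ge\beta/k$, where $m_i=\int|t|\,d\nu_i$.

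Let $k=2\lceil\log_2G\rceil$, so that $2^{-k}\le G^{-2}$ and $n\ge G^2\ge Gk$. Let $\varepsilon^2=Gk/(36n)$ and $\cC=\{\pm1\}^G$, so that $f_\cC=f$. Let $\mu_i$ be $\nu_i^{\otimes G}$ conditioned on
\[
\big|\,\|\theta\|_1/G-m_i\,\big|\le\beta/(4k).
\]
By Hoeffding's inequality, this event fails with probability at most $\delta=2\exp(-G\beta^2/(8k^2))$. The scores on the two supports differ by at least
\[
\gamma=\frac{\varepsilon\beta}{2k}=\frac\beta{12}\sqrt{\frac G{nk}} .
\]

We next compare the unconditioned priors. The indices $g_1,\dots,g_n$ have the same law under both. Let $n_g$ be the number of indices equal to $g$. By Eq.~\ref{eq:chernoff} with $t=n/G\ge k$, all $n_g$ are at most $3n/G$, except with probability at most $Ge^{-k}\le1/G$. Fix such indices, so that $n_g\varepsilon^2\le k/12$.

The blocks of signs attached to different $g$ are independent. Block $g$ has density $\phi_i=\int\prod_{l\le n_g}(1+\varepsilon tz_l)\,d\nu_i(t)$. The monomials in the signs are orthonormal, and those of degree at most $k$ cancel in $\phi_1-\phi_0$. Hence
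\[
\|\phi_1-\phi_0\|_2^2\le4\sum_{j>k}\binom{n_g}{j}\varepsilon^{2j}\le4\sum_{j>k}\Big(\frac{e\,n_g\varepsilon^2}{j}\Big)^j\le4\sum_{j>k}4^{-j}\le4^{1-k}.
\]
Each block contributes at most $2^{-k}$ to the total variation, and all blocks together at most $1/G$. After conditioning, the total variation is at most $2/G+2\delta$, which is below $1/6$ for large $G$. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}
Let $J_0\ge2$ be the largest power of two not exceeding $X/8$. The episode starts at the root of a complete binary tree with $J_0$ leaves. The first action moves left and all others move right. After reaching a leaf, the policy sees a signal and guesses a hidden sign, with the first action meaning $+1$ and all others $-1$. A right guess leads to an absorbing state with reward $1$, and a wrong guess to an absorbing state with reward $0$. No other state gives reward. The tree and the absorbing states emit a fixed symbol. We produce the signal in one of two ways.

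\textit{Sensors in the emissions.} Here $J=J_0$ and $2G\le Y$. Leaf $j$ moves to a state $(j,\sigma)$, where the hidden sign $\sigma$ is uniform. This state emits $(g,\sigma z)$ with $(g,z)\sim p_{\theta^j}$. The sign $\sigma z$ is uniform and independent of $(g,z)$, so guessing $\sigma$ is equivalent to guessing $z$ from $g$.

\textit{Sensors in the transitions.} Here $J=J_0A$, and $G\le X/8$ is a power of two. A sensor $j$ is a leaf together with an action. It moves to a state $(g,z)\sim p_{\theta^j}$, and the hidden sign is $z$. If $G\le Y$, this state emits $g$. Otherwise $g$ is spelled in binary: the state $(g_1\cdots g_i,z)$ emits the bit $g_i$ and moves to $(g_1\cdots g_{i-1},z)$, and the guess is made when $i=1$. This takes fewer than $4G$ states.

Either version has at most $X/4+X/2+2\le X$ states, and we pad with unreachable ones. The guess is made at a fixed step, no later than $2\log_2X$. A right guess therefore earns a fixed amount $B\ge H/2$. The sensor is chosen before anything informative is observed, so every policy acts as a mixture of pairs $(j,v)$. The hindsight data consist of one sample of the chosen sensor and of independent randomness. This is the selection problem. Each pair in $\Pi_\cC$ is a deterministic policy, and it is memoryless unless $g$ is spelled, which does not happen when $Y\ge X$.

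Let $b$ be the largest power of two not exceeding $\min\{N,Y\}/2$ in the first version, and $\min\{N/2,X/8\}$ in the second. Then $\ln|\Pi_\cC|\le\ln(XA)+b\le N$. Also $n=\lfloor3K/(2J)\rfloor\ge b^2$, because $K\ge XAN^2$. In at least one of the two versions, $Jb\ge cD$.

With family (ii), Lem.~\ref{lem:selection} gives a regret of at least $cHK\sqrt{b/n}\ge cH\sqrt{JbK}$, which proves (a). Family (iii) loses a factor $\sqrt{\ln(2b)}\le\sqrt{\ln N}$ and proves (b). If $Y\ge N^2$, then $2b^2\le Y$. Family (i) then fits in the first version and proves (c). \qed

\subsection{Proof of Cor.~\ref{cor:lmdp}}
Use the same tree with $S$ in place of $X$, now observed, and let the hidden index be a uniform sign $\sigma$. Each of the $J=J_0A$ leaf--action pairs moves to the observed state $(g,\sigma z)$, with $(g,z)\sim p_{\theta^j}$. The next action guesses $\sigma$, and a right guess leads to a state that pays $1$ once. Take family (iii) with $b=\lfloor\min\{\Gamma/2,S/8\}\rfloor$. Every transition has at most $2b\le\Gamma$ successors, and the pairs in $\Pi_\cC$ are history-independent policies. Lem.~\ref{lem:selection} with $B=1$ concludes the proof. \qed

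\section{Proofs for the upper bound}
This appendix proves the statements of Sec.~\ref{sec:upper}. We divide returns by $H$, so that they lie in $[0,1]$. In a simulated episode, the learner draws the initial state and the actions itself, since their laws are known.

\subsection{Proof of Lem.~\ref{lem:counts}}
\textit{Procedure.} Let $m=n/(4LR)$, and start $m$ simulated episodes for each $\pi\in\Pi'$. We proceed in rounds $t=1,\dots,L$. At the start of round $t$, each simulated episode that is still alive has made $t-1$ draws and waits at some row. Let $W^\pi_{t,e}$ be the number of episodes of $\pi$ waiting at $e$.

For each $e$, play $4m$ real episodes with a policy $\pi_{t,e}$ that maximizes $W^\pi_{t,e}$ over $\Pi'$. Collect the $t$-th outcome of each of these episodes whose $t$-th draw comes from $e$, and let $S_{t,e}$ be the number collected. Separately for every $\pi$, hand these outcomes in order, one each, to the episodes of $\pi$ waiting at $e$. An episode that receives none dies.

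At the end, let $m\wt u^\pi_e$ be the number of draws from $e$ in the surviving episodes of $\pi$.

\textit{Analysis.} For the analysis only, continue each dead episode with fresh draws from the true rows. Fix $\pi$. Condition on everything before round $t$, and on the real episodes of round $t$ up to just before their $t$-th draws. This determines the row of each of the $m$ episodes of $\pi$ and the source of its next outcome. The sources are distinct, so these outcomes are independent and have the laws of their rows. By induction on $t$, the $m$ completed episodes are i.i.d.\ episodes of $\pi$.

Let $q^\pi_{t,e}$ be the probability that the $t$-th draw of $\pi$ comes from $e$. Let $U^\pi_e$ be the number of draws from $e$ in the completed episodes of $\pi$. By Eq.~\ref{eq:chernoff}, the inequalities
\[
W^\pi_{t,e}\le2mq^\pi_{t,e}+\iota,\qquad
S_{t,e}\ge2mq^{\pi_{t,e}}_{t,e}-\iota,\qquad
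\tfrac12mu^\pi_e-L\iota\le U^\pi_e\le2mu^\pi_e+L\iota
\]
hold for all $\pi,t,e$, except with probability at most $4|\Pi|LRe^{-\iota}\le1/(2K)$.

On this event, $W^\pi_{t,e}-S_{t,e}\le W^{\pi_{t,e}}_{t,e}-S_{t,e}\le2\iota$. At most $2LR\iota$ episodes of $\pi$ die, so $U^\pi_e-2L^2R\iota\le m\wt u^\pi_e\le U^\pi_e$. Since $\lambda\ge6L^2R\iota/m$, we get $\wt u^\pi_e\le2u^\pi_e+\lambda$ and $u^\pi_e\le2\wt u^\pi_e+\lambda$. This is Eq.~\ref{eq:counts}. \qed

\subsection{Proof of Lem.~\ref{lem:hellinger}}
The pointwise inequality $Q\le2P+2(\sqrt Q-\sqrt P)^2$ gives, for any two laws and any function $\varphi$ with values in $[0,a]$,
\begin{equation}\label{eq:transfer}
\E_Q\varphi\le2\E_P\varphi+4a\,h^2(P,Q).
\end{equation}
Let $\Lambda=\sum_th_t^2$ and $\zeta=\E_P\Lambda$. Stop the sequence just before the first symbol that would bring the running sum of the $h_t^2$ above $1/2$. Let $P',Q'$ be the laws of the stopped sequence, and let $\bar h=h(P',Q')$. Let $F=1-\prod_t(1-h_t^2)$, with the product over the symbols drawn before stopping. Then $F\le\min\{1/2,\Lambda\}$.

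Let $Z$ be the law of the stopped sequence when each symbol is drawn from $\sqrt{p_tq_t}/(1-h_t^2)$, where $p_t,q_t$ are the two conditional laws. Then $\sqrt{P'Q'}=(1-F)Z$. By the Cauchy--Schwarz inequality,
\[
\bar h^2=\E_ZF\le2\sum\sqrt{P'Q'}\,F\le2\E_{P'}F+2\sqrt{\E_{P'}F^2}\cdot\sqrt2\,\bar h\le2\zeta+2\sqrt\zeta\,\bar h .
\]
Thus $\bar h^2\le8\zeta$.

The event $\mathcal B=\{\Lambda>1/2\}$ is determined by the stopped sequence, and outside it no stopping occurs. We have $P(\mathcal B)\le2\zeta$ by Markov's inequality, and $Q(\mathcal B)\le4\zeta+4\bar h^2$ by Eq.~\ref{eq:transfer}. Therefore $2h^2(P,Q)\le2\bar h^2+P(\mathcal B)+Q(\mathcal B)\le54\zeta$. \qed

\subsection{Proof of Lem.~\ref{lem:evaluation}}
If $n<512d$, then $\alpha(n,x)>1$ and any estimates in $[0,1]$ will do. Otherwise, spend $n$ episodes on Lem.~\ref{lem:counts}. Condition on their outcome and assume Eq.~\ref{eq:counts}.

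\textit{Design.} For a distribution $\rho$ on $\Pi'$, write $u^\rho_e$ and $\wt u^\rho_e$ for the corresponding averages. Choose $\rho$ to maximize $\sum_e\kappa_e\ln(\wt u^\rho_e+\lambda)$, and set $z_e=\wt u^\rho_e+\lambda$. The derivative in the direction of any $\pi\in\Pi'$ is nonpositive, which reads $\sum_e\kappa_e(\wt u^\pi_e+\lambda)/z_e\le d$. By Eq.~\ref{eq:counts},
\begin{equation}\label{eq:design}
\sum_e\kappa_e\,\frac{u^\pi_e+\lambda}{z_e}\le2d\qquad\text{for all }\pi\in\Pi'.
\end{equation}
Call $e$ \emph{frequent} if $z_e\ge4\lambda$ and \emph{rare} otherwise. A frequent row satisfies $u^\rho_e\ge z_e/2-\lambda\ge z_e/4$ and $L\iota\le nz_e/32$.

\textit{Data.} Play $n$ episodes with policies drawn independently from $\rho$. We may assume that, in these episodes, the outcomes of row $e$ are read in order from an infinite i.i.d.\ sequence $\xi_e$, independent across rows. By Eq.~\ref{eq:chernoff}, except with probability at most $Re^{-\iota}$, every frequent row is drawn at least $nz_e/8-L\iota\ge nz_e/16$ times. The learner then knows the first $n_e=\lceil nz_e/16\rceil$ entries of $\xi_e$. The numbers $n_e$ do not depend on these sequences.

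\textit{Rare rows.} Since $\kappa_e\ge1$, Eq.~\ref{eq:design} gives $\sum_{e\text{ rare}}u^\pi_e\le8\lambda d$. Let $P^\pi$ be the law of an episode of $\pi$ that is ended, with return $0$, as soon as it needs a rare row. Its mean return is within $8\lambda d$ of $V^\pi$.

\textit{Small rows.} For each small frequent row, let $\wh p_e$ be the empirical distribution of the first $n_e$ entries of $\xi_e$. \citet{agrawal2020} proves that $\E\exp(t\,\mathrm{KL}(\wh p_e\|p_e))\le(1-t/n_e)^{-(w_e-1)}$ for $0\le t<n_e$. Taking $t=n_e/2$ and using $\mathrm{KL}\ge2h^2$ gives $\E\exp(n_eh^2(\wh p_e,p_e))\le e^{w_e}$. So, except with probability at most $e^{-x}$, all these rows satisfy
\[
h^2(\wh p_e,p_e)\le\frac{w_e+\ln R+x}{n_e}\le\frac{16(1+x)\kappa_e}{nz_e}.
\]
Define $\wh P^\pi$ like $P^\pi$, with $\wh p_e$ in place of $p_e$ on these rows only. By Lem.~\ref{lem:hellinger} and Eq.~\ref{eq:design},
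\[
h^2(P^\pi,\wh P^\pi)\le\eta:=864(1+x)d/n .
\]
Since $\TV\le\sqrt2\,h$, the mean returns of $P^\pi$ and $\wh P^\pi$ differ by at most $42\sqrt{(1+x)d/n}$. Moreover, $1+x\le\iota$ and $d\le R\iota$ give $4L\eta\le2\lambda$. By Eq.~\ref{eq:transfer}, the expected number of draws from any row $e$ under $\wh P^\pi$ is at most $2(u^\pi_e+\lambda)$.

\textit{Large rows.} Let $s=\lceil nN/(512d)\rceil$, so that $s\le nN/(256d)$. For each $\pi\in\Pi'$, simulate $s$ episodes, ending them at rare rows. Small rows are sampled from $\wh p_e$. Large rows read successive entries of $\xi_e$, starting again from the first entry for each new policy. Let $\wh V^\pi$ be the average return. If an entry needed here or for some $\wh p_e$ has not been observed, the learner outputs $0$.

We analyse the simulation that has access to the full sequences $\xi_e$. Condition on the sequences of the small rows, and assume the event of the previous step. For a fixed $\pi$, no entry is read twice, so the $s$ episodes are i.i.d.\ with law $\wh P^\pi$. By Eqs.~\ref{eq:chernoff} and~\ref{eq:design}, except with probability at most $|\Pi|Re^{-\iota}$, every policy reads at most
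\[
4s(u^\pi_e+\lambda)+L\iota\le\frac{8sd\,z_e}N+\frac{nz_e}{32}\le\frac{nz_e}{16}\le n_e
\]
entries of every large frequent row. The learner can then carry out the whole simulation. By Hoeffding's inequality and a union bound, except with probability at most $e^{-x}$, every average return is within
\[
\sqrt{\frac{N+x+\ln2}{2s}}\le23\sqrt{\frac{(1+x)d}n}
\]
of the mean return of $\wh P^\pi$.

The three errors add up to $\alpha(n,x)$. The failure probabilities add up to at most $1/(2K)+2|\Pi|Re^{-\iota}+2e^{-x}\le1/K+2e^{-x}$. \qed

\subsection{Proof of Thm.~\ref{thm:upper}}
Let $\Pi_1=\Pi$ and $n_i=2^{i+1}LR$. Phase $i$ lasts $2n_i$ episodes, and we let $I$ be the phase that contains episode $K$. In phase $i$, run the procedure of Lem.~\ref{lem:evaluation} on $\Pi_i$ with $n=n_i$. The procedure does not depend on $x$. For $i<I$, set $\alpha_i=\alpha(n_i,\ln(K/n_i))$ and
\[
\Pi_{i+1}=\Big\{\pi\in\Pi_i:\ \wh V^\pi\ge\max_{\pi'\in\Pi_i}\wh V^{\pi'}-2\alpha_i\Big\}.
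\]
Also set $\alpha_0=1$. Phase $i<I$ \emph{fails} if some estimate is off by more than $\alpha_i$. By Lem.~\ref{lem:evaluation}, this has probability at most $3n_i/K$.

If no phase before $i$ fails, then $\Pi_i$ contains a best policy of $\Pi$, and each of its members has regret at most $4\alpha_{i-1}$. The sets are nested. So if $i$ is the first phase to fail, all later episodes together cost at most $4K\alpha_{i-1}$. Hence
\[
\E[\Reg_K]\le\sum_{i\le I}8n_i\alpha_{i-1}+\sum_{i<I}\frac{3n_i}K\cdot4K\alpha_{i-1}\le20n_1+40\sum_{i<I}n_i\alpha_i .
\]
The map $t\mapsto t(1+\ln(K/t))$ increases on $(0,K]$, and $n_{I-j}\le2^{-j}K$ for $1\le j<I$. Therefore
\[
\sum_{i<I}\sqrt{n_i\big(1+\ln(K/n_i)\big)}\le\sqrt K\sum_{j\ge1}\sqrt{2^{-j}(1+j)}\le C\sqrt K .
\]
The second term of $\alpha_i$ contributes at most $CL^3R^2\iota^2d\le CL^3R^3\iota^3$ per phase, and there are at most $C\iota$ phases. We obtain $\E[\Reg_K]\le C\sqrt{dK}+CL^3R^3\iota^4$. Multiplying by $H$ and using $d\le4D$ proves the first claim.

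Under the stated condition on $K$, the second term of the bound is at most $CH\sqrt K$, and $K\ge XAN^2$. Thm.~\ref{thm:lower}(a) then gives the second claim. \qed

\end{document}
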